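# Sample-Optimal Single-Copy Tomography of Arbitrary States via Randomly Paired Bell Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear regression estimation of an arbitrary $n$-qubit state from $N$ copies has a worst-case mean squared error (MSE) of about $5^n/N$ with single-qubit measurements, and about $4^n/N$ with the best single-copy measurements. We show that one layer of two-qubit gates removes this exponential gap, provided that any two qubits can be paired. Bell measurements on randomly chosen pairs give an MSE of order $4^n/N$ with $O(n2^n)$ fixed settings. They reach trace distance $\varepsilon$ with $O(8^n/\varepsilon^2)$ copies, which is optimal among single-copy protocols. We also determine the minimax MSE of adaptive single-copy protocols whose measurements entangle at most $k$ qubits at a time. As $n\to\infty$ and $N/8^n\to\infty$, it is $(\kappa_k+o(1))4^n/N$, where $\kappa_2=2/\sqrt3$, $\kappa_3=5/\sqrt{21}$, $\kappa_4=4/\sqrt{15}$, and $\kappa_k=1$ for all $k\ge5$. Free pairing is essential: with one gate layer on the best coupling graph of degree $K$, the large-$N$ MSE exceeds $4^n/N$ by a factor $\exp\Theta(n/K)$, up to constants.

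---

The accuracy of quantum state tomography depends on the bases in which the copies are measured. Most experiments measure one copy at a time, and every entangling gate applied before the readout has a cost. A basic design question is therefore how much entanglement a good measurement set needs. A natural figure of merit is the MSE $\mathrm E\,\mathrm{Tr}(\hat\rho-\rho)^2$ of the estimate $\hat\rho$, maximized over all states $\rho$.

The two extremes are well understood. Qi *et al.* [1] expressed the error of linear regression estimation (LRE) through the measurement bases. For two qubits they showed that their error bound has minimum $99/N$ over product bases and $75/N$ over all bases. The latter is reached by mutually unbiased bases (MUBs) [2]. For $n$ qubits the gap is exponential: the MSE is about $5^n/N$ for Pauli bases and about $4^n/N$ for optimal single-copy measurements [3,4]. In trace distance, single-qubit measurements need $\Omega(10^n/(\sqrt n\,\varepsilon^2))$ copies even with adaptivity [5], whereas general single-copy measurements need $\Theta(8^n/\varepsilon^2)$ [6].

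Between the extremes, one may split the qubits into fixed blocks and measure each block optimally, as in distributed tomography [7]. Blocks of size $k$ give an MSE of about $(4^k+2^k-1)^{n/k}/N$, which is exponentially suboptimal for every fixed $k$. The closest earlier result known to us is that of Cho and Kim [8], who reached $O(8^n/\varepsilon^2)$ copies with circuits of depth $O(\log n)$. Bell measurements have been used to group Pauli observables [9], and Ippoliti [10] showed that they improve classical shadows for observables compatible with the pairing. Random pairings of Majorana modes underlie fermionic shadows [11], where the same ratio of binomial coefficients appears as below.

In this Letter, we show that two-qubit measurements are already optimal up to a constant factor, if the pairing changes from setting to setting. We first express the MSE of LRE as a divergence between two distributions of Pauli weights. We then bound this divergence for Bell pairs and obtain a fast estimator with few settings. Next, we find the asymptotically exact minimax MSE for every entanglement depth $k\ge2$. Finally, we prove that limited connectivity brings the exponential penalty back.

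***Linear regression model.*** Let $d=2^n$, and let $P$ range over the $d^2$ Pauli strings. The *weight* of $P$ is its number of nonidentity factors. We parameterize
$$\rho=\frac Id+\sum_{P\ne I}\Theta_P\frac{P}{\sqrt d},\qquad \Theta_P=\frac{\langle P\rangle}{\sqrt d},$$
so that the MSE equals $\mathrm E|\hat\Theta-\Theta|^2$.

A stabilizer basis is the joint eigenbasis of a group $\mathcal S$ of $d$ commuting strings, taken up to sign. An outcome $y$ assigns a value $s_y(P)=\pm1$ to each $P\in\mathcal S$, and it occurs with probability $d^{-1}\sum_{P\in\mathcal S}s_y(P)\langle P\rangle$.

Take a list of $m$ such bases, measure each on $N/m$ copies, and regress the observed frequencies on $\Theta$. Let $f_P$ be the fraction of the list whose group contains $P$. The vectors $(s_y(P))_y$ are orthogonal for different $P\in\mathcal S$, so the normal equations are diagonal. The least-squares estimate of $\langle P\rangle$ is thus the mean of its $Nf_P$ recorded values, and
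$$\mathrm{MSE}=\frac1{dN}\sum_{P\ne I}\frac{1-\langle P\rangle^2}{f_P}.\tag{1}$$
Here all outcomes of a basis are recorded. The index of [1] charges one copy per projector and bounds each variance by $1/4$. It equals $d^2/4$ times the maximum of (1).

**Lemma 1.** *Suppose that the group of a random stabilizer basis contains each $P$ with probability $v_P\ge v>0$. Let $0<\eta<1$ and $m\ge3n/(\eta^2v)$. Then there is a list of $m$ of these bases such that, for every $\rho$ and every multiple $N$ of $m$,*
$$\mathrm{MSE}\le\frac{1}{(1-\eta)\,dN}\sum_{P\neq I}\frac1{v_P}.$$

*Proof.* Draw the list independently. By the Chernoff bound, $f_P<(1-\eta)v_P$ has probability at most $e^{-\eta^2mv/2}\le e^{-3n/2}$. Since $4^ne^{-3n/2}<1$, some list avoids this event for every $P$. Now apply (1). ∎

We always *symmetrize* a random basis. This means permuting the qubits uniformly at random and applying to each qubit an independent random cyclic permutation of $X,Y,Z$, which is a single-qubit Clifford gate. These operations act transitively on the strings of each weight.

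Let $a(w)$ be the probability that a uniform element of $\mathcal S$ has weight $w$, as in the weight enumerators of [12]. The corresponding probability for a uniform Pauli string is
$$b(w)=\binom nw\frac{3^w}{4^n}.$$
There are $d^2b(w)$ strings of weight $w$, and on average $d\,a(w)$ of them lie in $\mathcal S$. Hence a string of weight $w$ has
$$v_P=\frac1{dR(w)},\qquad R(w)=\frac{b(w)}{a(w)},$$
and therefore
$$\frac1d\sum_P\frac1{v_P}=\gamma d^2,\qquad \gamma=\sum_w b(w)R(w).\tag{2}$$
The factor $\gamma$ is one plus the $\chi^2$ divergence of $b$ from $a$.

***Asymptotic properties of paired Bell measurements.*** For product bases, $a$ is centered at $n/2$ and $b$ at $3n/4$, so $\gamma$ is exponentially large. The Bell group $\{II,XX,YY,ZZ\}$ behaves differently. A uniform element is nontrivial on each qubit with probability exactly $3/4$. For Bell pairs, $a$ thus has the right center and only twice the variance of $b$.

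Write $n=2h+1$ or $n=2h+2$. A *pair basis* consists of Bell bases on $h$ disjoint pairs and Pauli eigenbases on the remaining one or two qubits, up to single-qubit Clifford gates. Measuring it takes one layer of CNOT gates and no ancillas.

**Theorem 1.** *For every $n\ge1$, $0<\eta<1$ and $m\ge8nd/\eta^2$, there is a list of $m$ pair bases such that LRE satisfies*
$$\sup_\rho\mathrm{MSE}\le\frac{\gamma_n}{1-\eta}\cdot\frac{4^n}{N}$$
*for every multiple $N$ of $m$. Here $\gamma_n<2$ for all $n$, and $\gamma_n\to2/\sqrt3$ as $n\to\infty$.*

*Proof.* Let $\gamma_n$ be the factor (2) for the symmetrized pair basis. By Lemma 1, it suffices to show that $R\le2.4$ and that $\gamma_n$ has the stated properties.

First let $n=2h+1$. The generating function of $a$ is $2^{-n}(1+3z^2)^h(1+z)$, so
$$a(w)=2^{-n}\binom hj3^j,\qquad j=\lfloor w/2\rfloor.\tag{3}$$
Put $H=h+1$ and $i=\lceil w/2\rceil$. For either parity of $w$ we have $\binom nw/\binom hj=\binom{2H}{2i}/\binom Hi$. Hence
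$$R(w)=2\,\frac{\binom{2H}{2i}}{\binom Hi}\Big(\frac34\Big)^i\Big(\frac14\Big)^{H-i}.$$
If $i=0$ or $i=H$, this is at most $3/2$. Otherwise set $p=i/H$, $t=Hp(1-p)$ and $E=p^{-i}(1-p)^{-(H-i)}$. The standard bounds on binomial coefficients [13] give
$$\binom Hi\ge\frac{E}{\sqrt{8t}},\qquad\binom{2H}{2i}\le\frac{E^2}{\sqrt{4\pi t}}.$$
The function $z^i(1-z)^{H-i}$ is maximal at $z=p$, so $E\,(3/4)^i(1/4)^{H-i}\le1$. It follows that $R\le2\sqrt{2/\pi}<1.6$, and so $\gamma_n<1.6$.

For even $n$, the laws $a$ and $b$ are those for $n-1$ convolved with Bernoulli laws of parameters $1/2$ and $3/4$, respectively. This multiplies $\max R$ by at most $3/2$. By the Cauchy–Schwarz inequality it multiplies $\gamma$ by at most $2(\frac1{16}+\frac9{16})=\frac54$. Thus $R<2.4$ and $\gamma_n<2$.

For the limit, put
$$\sigma^2=\frac{3n}{16},\qquad x=\frac{w-3n/4}{\sigma},$$
and let $\varphi_r$ be the centered normal density of variance $r$. Apply the local limit theorem for binomial laws to $b$ and to (3). It gives $\sigma b(w)-\varphi_1(x)\to0$ and $\sigma a(w)-\varphi_2(x)\to0$, uniformly in $w$. The extra convolution for even $n$ does not change these limits.

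Thus $R\to\varphi_1/\varphi_2$ uniformly for bounded $x$. Since $R\le2.4$, the tails of $b$ contribute arbitrarily little to (2). We conclude that $\gamma_n\to\int\varphi_1^2/\varphi_2$. Finally,
$$\int\frac{\varphi_1^2}{\varphi_r}\,dx=\frac r{\sqrt{2r-1}}\qquad(r\ge1),\tag{4}$$
which equals $2/\sqrt3$ at $r=2$. ∎

The gain is already visible in small systems. The table lists $N\sup_\rho\mathrm{MSE}+1/d$ when the bases are used in their exact proportions.

| $n$ | Pauli bases | MUBs on fixed pairs | Symmetrized pair bases | Global MUBs |
|---|---|---|---|---|
| 3 | 125 | 95 | 71 | 71 |
| 5 | 3125 | 1805 | 1203.5 | 1055 |
| 7 | 78125 | 34295 | 19589 | 16511 |

***Positivity and computational complexity.*** Take $\eta=1/2$ and $m=32nd$ in Theorem 1. For comparison, any informationally complete list needs $d+1$ bases, and a list of product bases needs $3^n$.

Once the counts are tallied, one Walsh–Hadamard transform per basis gives the averages of all strings in its group. Collecting these averages and converting them to a matrix costs $O(nmd)=O(n^2d^2)$ operations in total. This is nearly linear in the size of the output.

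The resulting matrix need not be positive. Its Hilbert–Schmidt projection onto the set of states costs $O(d^3)$ operations [14] and cannot increase the squared error. Using $\|A\|_1^2\le d\,\mathrm{Tr}A^2$ for Hermitian $A$, we obtain a physical estimate with
$$\mathrm E\|\hat\rho-\rho\|_1^2\le\frac{4\cdot8^n}{N}.$$
By Markov's inequality, $O(8^n/\varepsilon^2)$ copies give trace distance $\varepsilon$ with probability $0.99$, for every state and every $0<\varepsilon\le1$. For all $\varepsilon$ below an absolute constant, this matches the lower bound $\Omega(8^n/\varepsilon^2)$ for arbitrary adaptive single-copy protocols [6].

***Optimality of measurement bases.*** Let $\mathcal V$ be a set of pure states. A *$\mathcal V$-protocol* measures the $N$ copies one at a time. Each measurement may depend on earlier outcomes, and its POVM elements are nonnegative combinations of projectors onto states in $\mathcal V$. The estimator is arbitrary. Let $\mathcal E_N(\mathcal V)$ be the infimum of the worst-case MSE over all such protocols.

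Let $\mathcal V_k$ be the set of tensor products of pure states of at most $k$ qubits each, with any partition of the qubits. A $\mathcal V_k$-protocol may regroup the qubits freely and use classical feed-forward between the groups.

**Theorem 2.** *Let $k\ge2$. As $n\to\infty$ and $N/8^n\to\infty$,*
$$\mathcal E_N(\mathcal V_k)=(\kappa_k+o(1))\frac{4^n}{N},$$
*where*
$$\kappa_2=\frac2{\sqrt3},\qquad\kappa_3=\frac5{\sqrt{21}},\qquad\kappa_4=\frac4{\sqrt{15}},\qquad\kappa_k=1\quad(k\ge5).$$
*In each case the limit is attained by LRE with nonadaptive stabilizer bases.*

In particular, five-qubit measurements are asymptotically as accurate as arbitrary single-copy measurements, including the leading constant, and four-qubit measurements are not. It will be convenient to write $\kappa_k=r_k/\sqrt{2r_k-1}$, with
$$r_2=2,\qquad r_3=\tfrac53,\qquad r_4=\tfrac43,\qquad r_5=1.$$

*Proof of the upper bound.* Theorem 1 covers $k=2$, and the case $k>5$ follows from $k=5$.

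For $k=3,4,5$, use blocks measured in the stabilizer basis of the three-qubit GHZ state, the four-qubit linear cluster state and the five-qubit ring graph state, respectively. The weight generating functions of their groups are
$$\frac{1+3z^2+4z^3}{8},\qquad\frac{1+2z^2+8z^3+5z^4}{16},\qquad\frac{1+10z^3+15z^4+6z^5}{32}.$$
These laws have lattice span one, mean $3k/4$ and variance $3kr_k/16$.

Take $\lfloor n/k\rfloor$ blocks, measure the leftover qubits singly, and symmetrize. By the local limit theorem for independent lattice variables [15], the resulting law $a_k$ satisfies $\sigma a_k(w)-\varphi_{r_k}(x)\to0$ uniformly.

To control the tails, use this basis with probability $1-\eta$ and the symmetrized pair basis with probability $\eta$. Then $R\le2.4/\eta$ and $R\le b/((1-\eta)a_k)$. The limiting argument of Theorem 1, together with (4), gives $\limsup\gamma\le\kappa_k/(1-\eta)$.

Lemma 1 now yields a list of $O(nd/\eta^3)$ bases. This is $o(N)$, so rounding $N$ down to a multiple of the list length has a negligible effect. Letting $\eta\to0$ completes the proof. ∎

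For lower bounds, associate with a pure state $\psi$ the probability distribution
$$q_\psi(P)=\frac{\langle\psi|P|\psi\rangle^2}{d}.$$
Let $\psi_A$ be the reduced state on a set $A$ of qubits. Summing over the strings supported on the complement of $A$, and using $\mathrm{Tr}\,\psi_{A^c}^2=\mathrm{Tr}\,\psi_A^2$, gives
$$\Pr_{q_\psi}[P\text{ is the identity on }A]=2^{-|A|}\,\mathrm{Tr}\,\psi_A^2.\tag{5}$$

The next lemma is a weighted form of the Gill–Massar argument [3], combined with the van Trees inequality [16]. Emphasizing selected Pauli weights is also the idea behind the lower bound of [5].

**Lemma 2.** *Given numbers $u_P\in[0,1]$, put*
$$S=\frac1{d^2}\sum_{P\ne I}u_P,\qquad Q=\sup_{\psi\in\mathcal V}\sum_Pq_\psi(P)u_P^2.$$
*There is an absolute constant $C$ such that, for all $0<\delta<1$,*
$$\mathcal E_N(\mathcal V)\ge\frac{d^2S^2}{NQ/(1-\delta)+Cd^3/\delta^2}.$$

*Proof.* We first construct a prior supported on $\|Y\|\le\delta/d$, where $Y=\rho-I/d$ and $\|\cdot\|$ is the operator norm.

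Let $g$ be the density under which the $\Theta_P$ are independent centered Gaussians of variance $\tau^2$. Then $Y$ is a traceless GUE matrix, and $\mathrm E\|Y\|\le C_0\tau\sqrt d$ for an absolute constant $C_0$ [17]. Choose $\tau=\delta/(4C_0d^{3/2})$ and set
$$\chi=\min\{1,\,(2-2d\|Y\|/\delta)_+\}.$$
Markov's inequality gives $\int\chi^2g\ge1/2$, and $|\nabla\chi|\le2d/\delta$ almost everywhere. The prior $\pi\propto\chi^2g$ therefore has total Fisher information
$$4\int|\nabla\sqrt\pi|^2\le16\Big(\frac{4d^2}{\delta^2}+\frac{d^2}{4\tau^2}\Big)\le\frac{Cd^5}{\delta^2}.\tag{6}$$

Next we bound the information in the data. Refining a POVM only adds information, so we may assume that its elements are $\lambda_y|\psi_y\rangle\langle\psi_y|$ with $\psi_y\in\mathcal V$ and $\sum_y\lambda_y=d$. On the support of $\pi$ we have $\rho\ge(1-\delta)I/d$. One copy thus has Fisher information about $\Theta_P$ equal to
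$$\sum_y\lambda_y\frac{\langle\psi_y|P|\psi_y\rangle^2/d}{\langle\psi_y|\rho|\psi_y\rangle}\le\frac d{1-\delta}\sum_y\lambda_yq_{\psi_y}(P).$$
Conditional Fisher informations add over the successive copies. The information $J_P$ of the whole adaptive protocol therefore satisfies
$$\sum_{P\ne I}u_P^2J_P\le\frac{Nd^2Q}{1-\delta}.\tag{7}$$

Let $p_\Theta$ be the likelihood of the data, and put $Z_P=\partial_{\Theta_P}\log(\pi p_\Theta)$. We may assume that the estimate is a state, and hence bounded. Integration by parts gives $\mathrm E[(\hat\Theta_P-\Theta_P)Z_P]=1$ under the joint law of $\Theta$ and the data. Multiplying by $u_P$, summing and applying Cauchy–Schwarz, we get
$$d^4S^2\le\mathrm E|\hat\Theta-\Theta|^2\sum_{P\ne I}u_P^2\,\mathrm EZ_P^2.$$
Each $\mathrm EZ_P^2$ is the prior information about $\Theta_P$ plus the average of $J_P$. Inserting (6) and (7) proves the lemma. ∎

*Proof of the lower bound in Theorem 2.* Since $N/d^3\to\infty$, we can let $\delta\to0$ slowly in Lemma 2. It then suffices to find weights with $\liminf S^2/Q\ge\kappa_k$. For $k\ge5$, take $u_P=1$.

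Now let $2\le k\le4$ and $\psi\in\mathcal V_k$. Under $q_\psi$, the restrictions of $P$ to the blocks of $\psi$ are independent. Let $e_i$ indicate that $P$ is the identity on qubit $i$. Let $p_i$ and $p_{ii'}$ be the purities of the one-qubit and two-qubit reduced states. By (5),
$$\mathrm Ee_i=\frac{p_i}2=:\frac14+\mu_i,\qquad0\le\mu_i\le\frac14,\qquad\mathrm Ee_ie_{i'}=\frac{p_{ii'}}4\quad(i\ne i').\tag{8}$$

Consider a block of $j\ge2$ qubits, and let $\bar p$ be the mean of $p_{ii'}$ over its pairs. We claim that
$$\bar p\ge1,\ \tfrac12,\ \tfrac13\qquad\text{for }j=2,3,4,\text{ respectively}.$$
The first two cases hold because the block is pure. The third is a shadow inequality [12,18], obtained as follows. Let $F_i$ swap qubit $i$ between two copies of the block. The operator $\prod_i(I-F_i)$ is positive, and its expectation is $2-2\sum_ip_i+6\bar p$. Since $p_i\ge1/2$, this forces $\bar p\ge1/3$.

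From (8) we have $\mathrm{Var}\,e_i\ge3/16$ and $p_ip_{i'}\le\frac14+2(\mu_i+\mu_{i'})$. The weight of $P$ on the block therefore has variance at least
$$\frac{3j}{16}+\frac{j(j-1)}4\Big(\bar p-\frac14\Big)-(j-1)\sum_i\mu_i\ \ge\ \frac{3j}{16}r_k-3\sum_i\mu_i.$$
The last bound also holds for $j=1$, where $\mu_i=1/4$ makes it negative.

Summing over the blocks, the standardized weight $x=(w-3n/4)/\sigma$ has mean $-s$ and variance $V$ with
$$s=\frac1\sigma\sum_i\mu_i\ge0,\qquad r_k-\frac{3s}\sigma\le V\le\frac{16}3.$$
The upper bound holds because a block of size $j\le4$ contributes at most $j^2/4\le j$ to the variance of $w$.

Set $\beta=1-1/r_k>0$ and $u_P=e^{-\beta x^2/2}$. There are two cases.

- If $s\ge n^{1/4}$, Chebyshev's inequality shows that $\mathrm Ee^{-\beta x^2}=o(1)$.
- Otherwise $V\ge r_k-o(1)$. The Berry–Esseen theorem for bounded independent summands [15] then gives
$$\mathrm Ee^{-\beta x^2}=\frac{e^{-\beta s^2/(1+2\beta V)}}{\sqrt{1+2\beta V}}+O(n^{-1/2})\le\frac1{\sqrt{1+2\beta r_k}}+o(1).$$

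Both estimates are uniform in $\psi$, so $Q\le(2r_k-1)^{-1/2}+o(1)$. The central limit theorem for $b$ gives $S\to(1+\beta)^{-1/2}$. Hence
$$\liminf\frac{S^2}Q\ge\frac{\sqrt{2r_k-1}}{2-1/r_k}=\kappa_k.\qquad∎$$

***Limited connectivity.*** Suppose now that two-qubit gates are available only along the edges of a graph $\Gamma$ on the qubits. Let $\mathcal V_{\Gamma,D}$ be the set of states obtained from product states by $D$ layers of such gates. It contains the basis states of every ancilla-free measurement circuit of depth $D$ on $\Gamma$.

**Theorem 3.** *There are absolute constants $c,c'>0$ such that the following hold for all sufficiently large $N$, with a threshold that may depend on $n$.*

*(a) If $\Gamma$ has maximum degree at most $K$, then*
$$\mathcal E_N(\mathcal V_{\Gamma,1})\ge c'e^{cn/(K+1)}\,\frac{4^n}N.$$
*Some such graph satisfies $\mathcal E_N(\mathcal V_{\Gamma,1})\le2^{\lceil n/(K+1)\rceil}4^n/N$.*

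*(b) If the balls of radii $D$ and $4D$ in $\Gamma$ have at most $\ell$ and $L$ vertices, respectively, then*
$$\mathcal E_N(\mathcal V_{\Gamma,D})\ge\frac12\Big(1+\frac{4^{-\ell}}2\Big)^{n/L}\frac{4^n}N.$$

*Proof of (a).* For the upper bound, split the qubits into $\lceil n/(K+1)\rceil$ cliques of size at most $K+1$. Use independent symmetrized pair bases on the cliques. The sum in (2) factorizes, and each clique contributes a factor $\gamma<2$. Lemma 1 gives the claim.

For the lower bound, let $A$ be the adjacency matrix of $\Gamma$, and put
$$M=\frac{A+I}{K+1},\qquad B=M+M^2,\qquad T=\frac n{K+1}.$$
Both matrices have nonnegative entries, and $\|M\|\le1$ and $\|M\|_F^2\le T$. Hence $\|B\|\le2$ and $\|B\|_F^2\le4T$.

Let $\xi_i=e_i-1/4$. For a uniform Pauli string, $\mathrm E\,\xi^\top B\xi=\frac3{16}\mathrm{Tr}B$. We show that this mean is larger under $q_\psi$.

A state $\psi\in\mathcal V_{\Gamma,1}$ is a product over the edges of a matching and the unmatched qubits. By (8), the covariance matrix of $\xi$ is entrywise at least $\frac3{16}I$, and $\mathrm E\xi_i^2=\frac3{16}+\frac{\mu_i}2$. For matched qubits $i,i'$ we have $p_{ii'}=1$ and $p_i=p_{i'}$, which gives $\frac{\mu_i}2+\mathrm E\xi_i\xi_{i'}=\frac3{16}$. An unmatched qubit has $\frac{\mu_i}2=\frac18$. Applying these facts to $M$ and to $M^2$ separately yields
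$$\mathrm E\,\xi^\top B\xi\ge\frac3{16}\mathrm{Tr}B+\frac T8+|M\mu|^2.\tag{9}$$

We use the Hanson–Wright inequality in the following form. Let $\zeta$ be a centered vector with entries in $[-1,1]$, made of independent blocks of size at most two. Then, for an absolute constant $c_0>0$,
$$\Pr\big[|\zeta^\top B\zeta-\mathrm E\zeta^\top B\zeta|\ge t\big]\le2\exp\Big(-c_0\min\Big\{\frac{t^2}{\|B\|_F^2},\frac t{\|B\|}\Big\}\Big).\tag{10}$$
This is Adamczak's theorem for vectors with convex concentration, a property that such vectors have by Talagrand's inequality [19].

Let $u_P$ be the indicator of the event
$$\xi^\top B\xi\le\frac3{16}\mathrm{Tr}B+\frac T{16}.$$
By (10) for uniform strings, $S\ge1/4$ once $T$ exceeds an absolute constant $T_0$.

Under $q_\psi$, put $\zeta=\xi-\mu$. By (9), the event $u_P=1$ requires
$$\zeta^\top B\zeta-\mathrm E\zeta^\top B\zeta\le-\frac T{32}\qquad\text{or}\qquad2\mu^\top B\zeta\le-\frac T{32}-|M\mu|^2.$$
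The first event has probability at most $2e^{-c_1T}$ by (10), where $c_1>0$ is an absolute constant. For the second, note that $|B\mu|\le2|M\mu|$ and $(T/32+|M\mu|^2)^2\ge T|M\mu|^2/8$. Hoeffding's inequality over the blocks bounds its probability by $e^{-T/128}$.

Hence $Q\le3e^{-cT}$, and Lemma 2 gives the claim for $T\ge T_0$. For $T<T_0$, take $u_P=1$ and decrease $c'$ if necessary. ∎

*Proof of (b).* Greedily choose at least $n/L$ vertices at pairwise distance greater than $4D$. Let $A_i$ be the ball of radius $D$ around the $i$th chosen vertex, and put $t_i=4^{-|A_i|}$.

Let $\psi\in\mathcal V_{\Gamma,D}$. The backward light cones of the sets $A_i$ are disjoint, so their joint reduced state is a product. By (5), the events "$P$ is the identity on $A_i$" are independent under $q_\psi$.

The input state of the center of $A_i$ is fixed by a traceless single-qubit reflection. The circuit maps it to a traceless reflection that is supported on $A_i$ and fixes $\psi$. Thus $\psi_{A_i}$ has rank at most $2^{|A_i|-1}$. By (5), the $i$th event has probability at least $2t_i$, whereas for a uniform string it has probability $t_i$.

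Let $u_P=2^{-j}$, where $j$ is the number of these events that occur. Since $u_I$ is the smallest of these values,
$$S\ge(1-d^{-2})\prod_i\Big(1-\frac{t_i}2\Big),\qquad Q\le\prod_i\Big(1-\frac{3t_i}2\Big).$$
Now use $(1-t/2)^2\ge(1+t/2)(1-3t/2)$ and $(1-d^{-2})^2>1/2$ in Lemma 2. ∎

On a line, $\ell\le2D+1$ and $L\le8D+1$. A large-$N$ MSE of order $4^n/N$ then requires depth $D\ge(\frac14-o(1))\log_2n$. Logarithmic depth, as used in [8], is therefore necessary in that geometry for ancilla-free circuits. On any graph of bounded degree, constant depth leaves an exponential penalty.

***Discussions and conclusions.*** For two qubits, the Bell basis alone is a poor choice, since it sees no single-qubit observable. For many qubits, almost every Pauli string has weight close to $3n/4$, and Bell pairs put their information at exactly these weights. Changing the pairing spreads it evenly over the strings of each weight. The remaining loss is set by the variance of the weight. Five is the smallest block size for which all two-qubit marginals can be maximally mixed, and this removes the excess variance.

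The results concern ideal gates, single-copy measurements and the worst case over all states. We do not claim optimality under a low-rank promise, and collective measurements on many copies can do better. It remains open whether $O(d)$ pair bases suffice in place of $O(nd)$.

In conclusion, with freely chosen pairs, one layer of two-qubit gates lowers the sample complexity of tomography from about $10^n$ to the single-copy optimum of order $8^n$. The numbers of settings and of least-squares operations are optimal up to factors of $n$ and $n^2$. For large $n$ and $N\gg8^n$, all further entanglement in a single-copy measurement improves the MSE only by the factor $2/\sqrt3$.

---

[1] B. Qi, Z. Hou, L. Li, D. Dong, G. Xiang, and G. Guo, *Quantum state tomography via linear regression estimation*, Sci. Rep. **3**, 3496 (2013).

[2] W. K. Wootters and B. D. Fields, Ann. Phys. **191**, 363 (1989).

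[3] R. D. Gill and S. Massar, Phys. Rev. A **61**, 042312 (2000).

[4] A. J. Scott, J. Phys. A **39**, 13507 (2006).

[5] J. Acharya, A. Dharmavarapu, Y. Liu, and N. Yu, *Pauli measurements are near-optimal for single-qubit tomography*, arXiv:2507.22001.

[6] S. Chen, B. Huang, J. Li, A. Liu, and M. Sellke, *When does adaptivity help for quantum state learning?*, FOCS (2023).

[7] H. Mättig-Vásquez, A. Delgado, and L. Pereira, *Rigorous quantum state tomography for distributed quantum computing*, arXiv:2604.09775.

[8] G. Cho and D. Kim, *Sample-optimal single-copy quantum state tomography via shallow depth measurements*, arXiv preprint (2025).

[9] I. Hamamura and T. Imamichi, npj Quantum Inf. **6**, 56 (2020).

[10] M. Ippoliti, *Classical shadows based on locally-entangled measurements*, Quantum **8**, 1293 (2024).

[11] A. Zhao, N. C. Rubin, and A. Miyake, Phys. Rev. Lett. **127**, 110504 (2021); K. Wan, W. J. Huggins, J. Lee, and R. Babbush, Commun. Math. Phys. **404**, 629 (2023).

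[12] P. Shor and R. Laflamme, Phys. Rev. Lett. **78**, 1600 (1997); E. M. Rains, IEEE Trans. Inf. Theory **45**, 2361 (1999).

[13] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes* (North-Holland, 1977), Ch. 10, Lemma 7.

[14] J. A. Smolin, J. M. Gambetta, and G. Smith, Phys. Rev. Lett. **108**, 070502 (2012).

[15] V. V. Petrov, *Sums of Independent Random Variables* (Springer, 1975), Chs. V and VII.

[16] R. D. Gill and B. Y. Levit, Bernoulli **1**, 59 (1995).

[17] G. Aubrun and S. J. Szarek, *Alice and Bob Meet Banach* (AMS, 2017), Ch. 6.

[18] G. Gour and N. R. Wallach, J. Math. Phys. **51**, 112201 (2010).

[19] R. Adamczak, Electron. Commun. Probab. **20**, no. 72 (2015); M. Talagrand, Publ. Math. IHÉS **81**, 73 (1995).
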